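\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\eps{\varepsilon}
\def\dist{\mathtt{d}}
\newcommand{\etal}{\textit{et~al.}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cost}{\textsc{cost}}

\makeatletter
\renewcommand\subparagraph{%
 \@startsection {subparagraph}{5}{\z@ }{3.25ex \@plus 1ex
 \@minus .2ex}{-1em}{\normalfont \normalsize \bfseries }}%
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Coresets for $k$-median clustering of piecewise linear shapes\\ of any dimension under the Fr\'{e}chet distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
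We show that $k$-median clustering under the Fr\'{e}chet distance has coresets for piecewise linear shapes of every dimension: surfaces, solids, and images of any fixed compact polyhedron. If the shapes lie in Euclidean $\reals^d$, each input has at most $m$ simplices and each center at most $l$, then there is an $\eps$-coreset of size $O\left(\frac{kdl}{\eps^2}\log\frac{kdl\Gamma}{\eps}\right)$, where $\Gamma$ is finite and depends only on $m$, $l$ and $\eps$. The size depends neither on the number of inputs nor on their coordinates, although in high dimension no algorithm can even approximate the distance. The coreset can be sampled given constant-factor estimates of the distances between the inputs. In general our proof gives no explicit value for $\Gamma$. For compact connected surfaces we prove that $\Gamma$ is polynomial, which gives size $O\left(\frac{kdl}{\eps^2}\log\frac{kdlm}{\eps}\right)$. For subset coresets of disks, with $d\ge3$ fixed and $l$, $\eps^2m$ and $1/\eps$ above a constant, this is optimal up to factors logarithmic in $k$, $l$ and $1/\eps$. The general result rests on a structural theorem: up to a factor $1+\eps$, every bottleneck distance between piecewise linear shapes is determined by finitely many polynomial inequalities in their vertices.
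\end{abstract}

\section{Introduction}
\label{sec:intro}
We ask which geometric objects admit coresets for $k$-median clustering under the Fr\'{e}chet distance, when the centers have bounded complexity. Nath~\cite{Nat21} gave the first coresets for polygonal curves and finite point sets whose size is independent of the number of inputs. That paper derives them from a condition on the allowed centers, called well-behavedness, and asks whether the approach reaches richer classes of curves. Later work has improved the size, but we know of no published coreset for the Fr\'{e}chet distance between objects of dimension two or more.

We show that the dimension of the objects is no obstruction. Piecewise linear shapes of any dimension in Euclidean $\reals^d$, with at most $m$ simplices per input and $l$ per center, have coresets of size $O\left(\frac{kdl}{\eps^2}\log\frac{kdl\Gamma}{\eps}\right)$ for a finite but non-explicit $\Gamma=\Gamma(m,l,\eps)$ (Theorem~\ref{thm:main}). The same holds, with $\Gamma$ depending also on the distance, for every finite pseudometric that minimizes the largest displacement over a family of correspondences invariant under reparameterization. The reason is that all such distances are approximately semialgebraic (Theorem~\ref{thm:general}). For compact connected surfaces a second argument gives $\Gamma=(ml/\eps)^{O(1)}$ (Theorem~\ref{thm:surfaces}), so the size grows only logarithmically with $m$. A lower bound for subset coresets shows that this is nearly tight in fixed ambient dimension $d\ge3$ (Theorem~\ref{thm:lower}).

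Triangulated surfaces and solids are the usual models for scanned objects, terrains and organs. The Fr\'{e}chet distance compares them through a homeomorphism, so it detects folds and connectivity that the Hausdorff distance ignores. It is also very expensive to evaluate, which is a good reason to replace a large collection of shapes by a small one before searching for centers.

\subparagraph{Problem definition.}
Let $(X,\dist)$ be a pseudometric space, $P\subseteq X$ a set of $n$ inputs, and $C\subseteq X$ the set of allowed centers. The \textbf{$(k,C)$-median} problem asks for a set $S\subseteq C$ of at most $k$ centers minimizing $\cost(P,S)=\sum_{p\in P}\dist(p,S)$. An \textbf{$\eps$-coreset} is a set $P'$ with positive weights $\omega$ such that, for every such $S$,
\[
\sum_{p\in P'}\omega(p)\,\dist(p,S)\in(1\pm\eps)\,\cost(P,S).
\]
For us, $P$ consists of shapes with at most $m$ simplices and $C$ of shapes with at most $l$ simplices, where $m,l\ge2$. Different shapes may be triangulated differently, and they may intersect themselves.

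\subparagraph{Challenges and techniques.}
For two polygonal curves, a short list of polynomial inequalities decides whether the distance is at most $r$, and counting sign patterns bounds the number of essentially different centers. In high dimension, approximating the distance is undecidable (Section~\ref{sec:coresets}), so there is no decision procedure from which to extract such a list. Placing the centers on a grid does not help, since the simplices can be arbitrarily long compared with $r$.

We therefore compare pairs of shapes without examining the homeomorphisms that match them. Think of several long edges running close together. A matching may have to travel back and forth along this bundle, and shortening the bundle should only help it. This is true if the bundle is shortened without shear, that is, without sliding one edge past another. We show that all the large-scale structure of a pair of shapes can be shortened in this way at once, while its structure at scale $r$ is kept. A piecewise defined map does most of the shortening and leaves a bounded shear. A flow then removes the shear by raising all lengths to a power slightly below one. This barely changes lengths near $r=1$, but it strongly contracts the directions in which no feature is near. Finally, a compactness argument turns these comparisons into finitely many inequalities.

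For surfaces we do examine the matching. After spirals are removed, the crossings between two edges occupy few short intervals, and we slide them onto a polynomial number of canonical points.

\subparagraph{Related work.}
Coresets for curves were obtained by Nath~\cite{Nat21}, Buchin and Rohde~\cite{BR22}, and Braverman \etal~\cite{BCJ22}. Cohen-Addad \etal~\cite{CDR25} reached size $\tilde O(kdl\eps^{-2}\log m)$ through the VC dimension of Fr\'{e}chet balls; our bound for surfaces has the same form. Munteanu \etal~\cite{MRSS26} removed the dependence on $d$ for curves, with size $\tilde O(kl^2\eps^{-3}\log^2m)$. Driemel \etal~\cite{DHP26} removed the dependence on $m$ for the discrete Fr\'{e}chet distance on the line. Ebbens, Lu and Munteanu~\cite{ELM26} gave dimension reduction for piecewise linear shapes of any dimension, with coresets as one motivation.

The Fr\'{e}chet distance between surfaces is NP-hard~\cite{God98}. Alt and Buchin~\cite{AB10} showed that it is upper semi-computable, and Nayyeri and Xu~\cite{NX18} that it is decidable. Our treatment of surfaces starts from the reduction to overlays of triangulations in~\cite{NX18}, and it removes crossings by a rerouting argument of the kind used for string graphs~\cite{PT02,SS04}.

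Several other tools are borrowed. Lipschitz maps built coordinate by coordinate, and Lipschitz vector fields tangent to a moving set, come from Lipschitz equisingularity~\cite{Mos85,Val05}. The near-additivity of $s\log|s|$ is familiar from Kalton and Peck~\cite{KP79}. Slightly perturbing a distance to lower its combinatorial complexity was used for doubling metrics by Huang \etal~\cite{HJLW18}. We sample by sensitivity~\cite{LS10}, and the analysis subtracts the distance of a nearby approximate center, as Feldman and Langberg do~\cite{FL11}. The lower bound is a standard Hadamard matrix argument; see~\cite{CLSS22} for a related use.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:wb} relaxes well-behavedness and states the two structural theorems, the first of which is proved in Section~\ref{sec:shrink}. Section~\ref{sec:coresets} constructs the coresets and Section~\ref{sec:lower} proves the lower bound. The proof for surfaces is in the Appendix.

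\section{Preliminaries}
\label{sec:prelim}

\subparagraph{Comparing shapes.}
A \emph{complex} is a finite nonempty simplicial complex with vertices numbered $1,2,\ldots$, and its \emph{complexity} is its number of simplices. There are $l^{O(l)}$ complexes of complexity at most $l$, since every simplex is a vertex or a smaller simplex together with a vertex. A \textbf{shape} is a map $f:|K|\to\reals^d$ that is affine on each simplex of a complex $K$. All vector norms are Euclidean.

Suppose that for each pair of complexes $K,L$ we are given a family of nonempty subsets of $|K|\times|L|$, called \emph{admissible correspondences}. We require the family to be invariant under those homeomorphisms of $|K|$, and of $|L|$, that map every simplex onto itself. The associated \textbf{bottleneck distance} between $f:|K|\to\reals^d$ and $g:|L|\to\reals^d$ is
\[
\dist(f,g)=\inf_{\mathcal C\text{ admissible}}\ \sup_{(x,y)\in\mathcal C}\norm{f(x)-g(y)}.
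\]
Taking the graphs of all homeomorphisms $|K|\to|L|$ gives the \textbf{Fr\'{e}chet distance} $\dist_F$. It is a finite pseudometric on the shapes whose domain is homeomorphic to a fixed compact polyhedron. The oriented Fr\'{e}chet, discrete Fr\'{e}chet and Hausdorff distances are also bottleneck distances.

\subparagraph{Configurations.}
Let $K$ and $L$ have $N$ vertices in total, and put $J=N-1$. A \textbf{configuration} $a$ places these vertices at affinely independent points of $\reals^J$. They span a simplex $\Delta_a$, which contains disjoint copies of $|K|$ and $|L|$ as unions of faces. We write $\dist(a)$ for the distance between these two shapes. It depends only on the vector $D(a)$ of squared distances between the vertices.

\subparagraph{Real algebraic geometry.}
We use quantifier elimination, and the fact that $s$ polynomials of degree at most $t$ in $v$ variables take $(O(st))^v$ sign patterns~\cite{BPR06}. We also use resolution of singularities, applied to the closure of the graph of $\Q$, in the following form.

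\begin{theorem}[Hironaka~\cite{Hir64}]
\label{thm:hironaka}
Let $V^\circ$ be a smooth affine variety over $\reals$, and $\Q$ a finite set of invertible regular functions on it. Then $V^\circ$ is an open subvariety of a smooth projective variety $\overline V$ over $\reals$ such that $\overline V\setminus V^\circ$ is a simple normal crossing divisor and each $q\in\Q$ extends to a morphism $\overline V\to\mathbb P^1$.
\end{theorem}

In particular, the compact manifold $\overline V(\reals)$ has analytic coordinates $u$ centered at any given point, in which the complement of $V^\circ$ is a union of coordinate hyperplanes. In these coordinates each $q\in\Q$ equals $u^{\alpha_q}\upsilon_q(u)$, where $\alpha_q$ is an integer vector, $\upsilon_q$ is analytic, and $\upsilon_q(0)\ne0$.

\section{Well-behaved subsets with slack}
\label{sec:wb}

We say that $C$ is \textbf{$h$-well-behaved with slack $\eta$} for $P$ if, for any $s$ closed balls $B(p_i,r_i)$ with $p_i\in P$ and $r_i>0$, the set $C$ can be partitioned into at most $h(s)$ classes so that every class meeting $B(p_i,r_i)$ is contained in $B(p_i,(1+\eta)r_i)$. With $\eta=0$ this is the condition of~\cite{Nat21}, applied to balls.

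\subparagraph{Separators.}
An \textbf{$\eta$-separator} for $K,L$ is a set $\mathcal S$ such that, for every configuration $a$,
\[
\dist(a)<1\quad\Longrightarrow\quad D(a)\in\mathcal S\quad\Longrightarrow\quad\dist(a)\le1+\eta.
\]
It has \emph{complexity} at most $\Gamma$ if membership in it is determined by the signs of at most $\Gamma$ polynomials of degree at most $\Gamma$.

\begin{theorem}
\label{thm:general}
For every bottleneck distance, all complexes $K,L$ and every $\eta>0$, there is an $\eta$-separator of finite complexity.
\end{theorem}

\begin{theorem}
\label{thm:surfaces}
Let $K,L$ triangulate the same compact connected surface, possibly with boundary, and have $N$ vertices in total. For the Fr\'{e}chet distance and $\eta\in(0,1)$, there is an $\eta$-separator of complexity $(N/\eta)^{O(1)}$.
\end{theorem}

The proofs are in Section~\ref{sec:shrink} and the Appendix, respectively. The next lemma shows how separators are used.

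\begin{lemma}
\label{lem:wb}
Let $\eta\le1/6$. Suppose every pair consisting of an input complex and a center complex has an $\eta$-separator of complexity at most $\Gamma$. Then $C$ is $h$-well-behaved with slack $8\eta$, where $h(s)=(l\Gamma s)^{O(dl)}$.
\end{lemma}
\begin{proof}
Given a ball $B(f,r)$ and a center $g$, scale both shapes so that $r=1-3\eta$. Give each of their vertices a new coordinate of its own, equal to $\eta$ at that vertex and $0$ at all others. The vertices become affinely independent, so the result is congruent to a configuration $a$. The new coordinates do not decrease the distance, and increase it by at most $2\eta$. Hence $\dist(f,g)\le r$ implies $D(a)\in\mathcal S$, which implies $\dist(f,g)\le1+\eta\le(1+8\eta)r$.

Classify the centers by their complex and by the outcomes of these $s$ membership tests. For a fixed complex, the outcomes are determined by $s\Gamma$ polynomials of degree at most $2\Gamma$ in the at most $dl$ coordinates of $g$. So there are $l^{O(l)}(O(s\Gamma^2))^{dl}$ classes.
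\end{proof}

\section{Shrinking a simplex}
\label{sec:shrink}

Fix $K$, $L$ and $\eta$. For configurations $a,b$, write $b\preceq a$ if there is a homeomorphism $\Delta_a\to\Delta_b$ that maps every face onto the corresponding face, and maps points at distance at most $1$ to points at distance at most $1+\eta$. Such a map carries admissible correspondences to admissible correspondences. Therefore
\begin{equation}
\label{eq:order}
b\preceq a\ \text{ and }\ \dist(a)<1\quad\Longrightarrow\quad\dist(b)\le1+\eta .
\end{equation}
This is all we use about the correspondences. We build the homeomorphism in two stages, in Lemmas~\ref{lem:rough} and~\ref{lem:flow}.

\subparagraph{Systems of walls.}
A \textbf{wall} of \emph{level} $j\in\{1,\ldots,J\}$ is an affine function $\lambda(x)=x_j-\zeta_\lambda(x_1,\ldots,x_{j-1})$ on $\reals^J$. A \textbf{system} is a finite set of walls, with at least one of each level, in which any two distinct walls of the same level satisfy a \emph{relation}
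\[
\lambda-\lambda'=c\,\lambda'',\qquad c\in\reals\setminus\{0\}.
\]
Here $\lambda''$ is a wall of the system of lower level, or the constant $1$. We call $c$ a \emph{structure constant}. Two systems are \emph{similar} if a bijection $\lambda\mapsto\tilde\lambda$ between them preserves the levels, the triples $(\lambda,\lambda',\lambda'')$ and the signs of the structure constants. A map $\Phi$ \emph{respects the walls} if $\lambda(x)$ and $\tilde\lambda(\Phi x)$ always have the same sign in $\{-,0,+\}$.

A \emph{corner} is the common zero of $J$ walls, one of each level. A \emph{cell} is the closure of a bounded component of the set where no wall vanishes; it is a convex polytope. In this section $\beta\ge J$ bounds $\norm{\nabla\lambda}$ for all walls, and constants in $O(\cdot)$ depend only on $\beta$.

\begin{lemma}
\label{lem:rough}
Suppose two similar systems satisfy $|\tilde\lambda(\tilde p)|\le|\lambda(p)|+\xi$ for every wall $\lambda$ and all corresponding corners $p,\tilde p$. Then there is a homeomorphism $\Phi$ of $\reals^J$ that respects the walls and has these properties on each cell:
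\begin{enumerate}
\item[(i)] $x$ and $\Phi x$ are convex combinations, with the same weights, of corresponding corners of the cell and of its image;
\item[(ii)] $\norm{\Phi x-\Phi y}\le C_0(\norm{x-y}+\xi)$, where $C_0\ge1$ depends only on $\beta$, and not on the number of walls.
\end{enumerate}
\end{lemma}
\begin{proof}
We define the coordinate $\Phi_j$ as a function of $x_1,\ldots,x_j$. Suppose the earlier coordinates respect the walls of level below $j$. By the relations, the numbers $\zeta_\lambda(x)$ for $\lambda$ of level $j$ are in the same order, ties included, as the numbers $\zeta_{\tilde\lambda}(\Phi x)$. Let $x_j\mapsto\Phi_j(x)$ take the former to the latter, interpolate linearly between them, and have slope one on the two unbounded intervals. This is continuous in $x$ and respects the walls of level $j$. Exchanging the two systems gives the inverse map.

The same induction shows that a cell is defined by inequalities $\zeta_j^-\le x_j\le\zeta_j^+$ coming from two walls of each level. Put $\gamma_j=\zeta_j^+-\zeta_j^-$ and write $x_j=\zeta_j^-(x)+\theta_j(x)\gamma_j(x)$ with $\theta_j(x)\in[0,1]$. Then
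\[
\Phi_j(x)=\tilde\zeta_j^-(\Phi x)+\theta_j(x)\,\tilde\gamma_j(\Phi x).
\]
Since the $\zeta_j^\pm$ are affine, (i) holds with weights that are products of the numbers $\theta_j$ and $1-\theta_j$.

At a corner of the cell, $\gamma_j$ is the absolute value of a wall. By (i) and the hypothesis, $\tilde\gamma_j(\Phi x)\le\gamma_j(x)+\xi$ on the whole cell. Also $|\theta_j(x)-\theta_j(y)|\,\gamma_j(x)\le3\beta\norm{x-y}$. Hence
\[
|\Phi_j(x)-\Phi_j(y)|\le3\beta\norm{\Phi_{<j}(x)-\Phi_{<j}(y)}+3\beta\norm{x-y}+\xi ,
\]
and (ii) follows by induction on $j$.
\end{proof}

\subparagraph{A vector field without shear.}
Now consider a system with at most $\beta$ walls. For any set $T$ of walls of distinct levels, the matrix of their gradients has a unit triangular submatrix of order $|T|$. So $\sum_{\lambda\in T}\nabla\lambda\nabla\lambda^\top$ has $|T|$ eigenvalues that are at least some $\kappa=\kappa(\beta)>0$.

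Fix smooth functions $\chi,\psi$ with values in $[0,1]$. Let $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Let $\psi=1$ on $(-\infty,\kappa/2]$ and $\psi=0$ on $[\kappa,\infty)$. The function $\bar\psi(s)=(1-\psi(s))/s$ is also smooth. For $r>0$ define
\begin{align*}
H_r(x)&=\sum_\lambda\chi(\lambda(x)/r)\,\nabla\lambda\nabla\lambda^\top, & M_r(x)&=\psi(H_r(x)),\\
\nu_r(x)&=\bar\psi(H_r(x))\sum_\lambda\chi(\lambda(x)/r)\,\lambda(x)\nabla\lambda, & v_0(x)&=\int_0^\infty\big(x\mathbf 1_{r\ge1}-\nu_r(x)+\nu_r(0)\big)\frac{dr}{r}.
\end{align*}
The matrix $M_r(x)$ is symmetric, with eigenvalues in $[0,1]$. Informally, it projects orthogonally onto the directions parallel to all walls within distance $r$ of $x$. The integral converges at $0$ because $\nu_r=O(r)$. For large $r$ all cutoffs equal one, so $M_r(x)=0$ and $\nu_r(x)-\nu_r(0)=x$, and the integrand vanishes. For $\rho>0$ we also define the positive semidefinite matrix
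\[
A_\rho(x,y)=\int_0^1\!\!\int_\rho^\infty M_r(y+\sigma(x-y))\,\frac{dr}{r}\,d\sigma .
\]

\begin{lemma}
\label{lem:field}
Let $z=x-y$ and $\rho>0$. Then
\begin{enumerate}
\item[(i)] $v_0(x)-v_0(y)=z\log\rho+A_\rho(x,y)z+O(\rho+\norm z)$;
\item[(ii)] if $|\lambda(x)|,|\lambda(y)|\le\rho$, then $A_\rho(x,y)\nabla\lambda=O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $r$ \emph{quiet} at a point $p$ if no wall has $r\le|\lambda(p)|\le2r$. The other values of $r$ have total measure at most $\beta\log2$ with respect to $dr/r$.

(i) The derivative of $\nu_r$ is always $O(1)$. At a quiet $r$ the cutoffs are locally constant, so this derivative equals $\bar\psi(H_r)H_r=I-M_r$. The range $r<\rho$ contributes $O(\rho)$ to the integral of $\nu_r$, and therefore
\[
v_0(x)-v_0(y)=z\log\rho+\int_\rho^\infty\big(z-\nu_r(x)+\nu_r(y)\big)\frac{dr}{r}+O(\rho).
\]
Writing $\nu_r(x)-\nu_r(y)$ as an integral along the segment from $y$ to $x$ gives (i).

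(ii) Let $r$ be quiet at $p$. Call a wall \emph{near} if $|\lambda(p)|<r$, and let $\mu$ be the largest $|\lambda(p)|$ among the near walls. Let $T$ contain one near wall from each level that has one, and let $E$ be the span of their gradients.

We claim that the gradient of every near wall $\lambda$ is within $O(\mu/r)$ of $E$. If $\lambda\notin T$, take its relation $\lambda-\lambda'=c\lambda''$ with $\lambda'\in T$. If $\lambda''=1$, then $\nabla\lambda=\nabla\lambda'$. If $\lambda''$ is near, use induction on the level and $|c|\le2\beta$. Otherwise $|\lambda''(p)|>r$, so $|c|\le2\mu/r$. This proves the claim.

The matrix $H_r(p)$ has $|T|=\dim E$ eigenvalues that are at least $\kappa$. By the claim and the min-max principle, the remaining ones are $O(\mu^2/r^2)$. So for a near wall,
\[
\norm{M_r\nabla\lambda}^2\le\norm{M_rH_rM_r}=O(\mu^2/r^2).
\]
Since $\mu\le\sum_{\lambda'}|\lambda'(p)|\mathbf 1_{|\lambda'(p)|<r}$, the integral of $\mu/r$ against $dr/r$ is at most $\beta$. Hence $\int_{|\lambda(p)|}^\infty\norm{M_r(p)\nabla\lambda}\,dr/r=O(1)$. Averaging over the points $p$ of the segment gives (ii).
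\end{proof}

\subparagraph{Raising all lengths to a power.}
Let $\Lambda(s)=s\log|s|$, with $\Lambda(0)=0$. If $|s|\le\rho$, then $\Lambda(s)=s\log\rho+O(\rho)$. In particular,
\begin{equation}
\label{eq:kp}
\Lambda(s-s')=\Lambda(s)-\Lambda(s')+O(|s|+|s'|).
\end{equation}
Let $0<\delta\le1/4$. A smooth family $(\W_t)_{t\in[0,\delta]}$ of similar systems is a \textbf{$\beta$-family} if it has at most $\beta$ walls, if $\norm{\nabla\lambda}\le\beta$ and $\norm{\partial_t\nabla\lambda}\le\beta$ for every wall, and if every structure constant satisfies $|\partial_tc-\Lambda(c)|\le\beta|c|$.

\begin{lemma}
\label{lem:tangent}
For a $\beta$-family there is a continuous field $w(t,x)$, $O(1)$-Lipschitz in $x$, such that $v=v_0+w$ satisfies, for every wall and all $t,x$,
\[
\partial_t\lambda+\ip{\nabla\lambda}{v}=\Lambda(\lambda)+O(|\lambda|).
\]
\end{lemma}
\begin{proof}
For any $O(1)$-Lipschitz $w$, put $E_\lambda=\partial_t\lambda+\ip{\nabla\lambda}{v_0+w}-\Lambda(\lambda)$. Note that $E_1=0$ for the constant function $1$. Lemma~\ref{lem:field} with $\rho=\norm{x-y}+|\lambda(x)|+|\lambda(y)|$ gives
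\begin{equation}
\label{eq:e1}
E_\lambda(x)-E_\lambda(y)=O(\norm{x-y}+|\lambda(x)|),
\end{equation}
because the terms $(\lambda(x)-\lambda(y))\log\rho$ coming from $v_0$ and from $\Lambda$ cancel. Next, differentiate a relation $\lambda-\lambda'=c\lambda''$ along the field. Using $c\Lambda(\lambda'')+\Lambda(c)\lambda''=\Lambda(c\lambda'')$ and~\eqref{eq:kp}, we get
\begin{equation}
\label{eq:e2}
E_\lambda-E_{\lambda'}=cE_{\lambda''}+O(|\lambda|+|\lambda'|).
\end{equation}

Start with $w=0$ and treat the levels in increasing order. Suppose $E_\lambda=O(|\lambda|)$ for the walls of level below $j$. Let $\lambda,\lambda'$ have level $j$, and let $\lambda(x)=\lambda'(y)=0$. By~\eqref{eq:e2}, $E_\lambda(x)-E_{\lambda'}(x)=O(|\lambda'(x)|)$. Since $|\lambda'(x)|\le\beta\norm{x-y}$, equation~\eqref{eq:e1} now gives
\[
|E_\lambda(x)-E_{\lambda'}(y)|\le C_1\norm{x-y},\qquad C_1=O(1).
\]
Add to the $j$-th coordinate of $w$ the function
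\[
x\longmapsto\min\{-E_\lambda(y)+2C_1\norm{x-y}\ :\ \lambda\text{ of level }j,\ \lambda(y)=0\}.
\]
It is $2C_1$-Lipschitz, and it equals $-E_\lambda$ wherever a wall $\lambda$ of level $j$ vanishes. It is continuous in $(t,x)$, because the minimum is attained in a locally bounded set. The change does not affect $E_\lambda$ for lower levels. For $\lambda$ of level $j$, the new $E_\lambda$ vanishes where $\lambda$ does. Applying~\eqref{eq:e1} to $x$ and the nearest zero of $\lambda$ gives $E_\lambda(x)=O(|\lambda(x)|)$. There are $J\le\beta$ rounds, so all constants depend only on $\beta$.
\end{proof}

The next lemma removes the shear. If a vector looks short to all nearby walls, then the backward flow makes it short.

\begin{lemma}
\label{lem:flow}
There is $R=R(\beta,\delta)\ge2\beta C_0$ such that every $\beta$-family on $[0,\delta]$ has a wall-respecting homeomorphism $\Psi$ from $\W_\delta$ to $\W_0$ with the following property. Suppose $\norm{x-y}\le2C_0$ and $\norm{z^*}\le1$, and suppose
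\[
|\ip{\nabla\lambda}{x-y-z^*}|\le\delta\qquad\text{for all }\lambda\in\W_\delta\text{ with }|\lambda(x)|\le R .
\]
Then $\norm{\Psi x-\Psi y}\le1+C_2\delta$, where $C_2$ depends only on $\beta$.
\end{lemma}
\begin{proof}
Let $v$ be the field of Lemma~\ref{lem:tangent}. By Lemma~\ref{lem:field}(i) with $\rho=\norm z$, it is locally log-Lipschitz. By Osgood's criterion its trajectories are unique and depend continuously on the starting point. We follow them backwards, using the time $s=\delta-t$. Along a trajectory on which $\lambda$ is not identically zero, $\frac{d}{ds}\log|\lambda|=-\log|\lambda|+O(1)$, so
\begin{equation}
\label{eq:power}
\log|\lambda(s)|=e^{-s}\log|\lambda(0)|+O(1).
\end{equation}
Thus the signs of the walls are preserved. Trajectories stay bounded, since there is a wall of each level. The flow from $s=0$ to $s=\delta$ is therefore a wall-respecting homeomorphism $\Psi$.

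Let $z(s)=x(s)-y(s)$ and $A=A_1(x(s),y(s))$. By Lemma~\ref{lem:field}(i), $z'=-Az+O(1+\norm z)$. As $A$ is positive semidefinite, $z=O(1)$ throughout, and
\begin{equation}
\label{eq:energy}
\tfrac{d}{ds}\norm z^2\le-2\ip{Az}{z}+O(1).
\end{equation}
So it suffices to find one time at which $\norm z\le1+O(\delta)$.

Put $T=\delta^{-2}\ge16$ and $R=\mu_0^{T^{\beta+1}}$, for a sufficiently large constant $\mu_0=\mu_0(\beta)$. By the pigeonhole principle there is $\mu\ge\mu_0$ with $\mu^T\le R$ such that initially no wall has $\mu<|\lambda(x)|\le\mu^T$. Call a wall \emph{near} if initially $|\lambda(x)|\le\mu$. By~\eqref{eq:power}, at all times and on the whole segment from $x(s)$ to $y(s)$, near walls have $|\lambda|\le\mu^2$ and the others have $|\lambda|\ge2\mu^{T/4}$. On this segment, for all $r\in[\mu^2,\mu^{T/4}]$, the matrix $H_r$ therefore equals
\[
H=\sum_{\lambda\text{ near}}\nabla\lambda\nabla\lambda^\top .
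\]
With $M=\psi(H)$, it follows that $\ip{Az}{z}\ge\frac T8\log\mu\,\ip{Mz}{z}$. Integrate~\eqref{eq:energy} up to the time $s_1=\delta/\log\mu\le\delta$. This gives a time $s\le s_1$ at which
\[
\ip{Mz}{z}=O(1/(T\delta))=O(\delta).
\]

For a near wall, Lemma~\ref{lem:field}(ii) with $\rho=\mu^2$ gives $A\nabla\lambda=O(\log\mu)$. So $\ip{\nabla\lambda}{z-z^*}$ changes at rate $O(\log\mu)$, and it is still $O(\delta)$ at time $s$. The vector $(I-M)z=H\bar\psi(H)z$ is a combination of the near gradients with coefficients $O(1)$. Hence $\ip{(I-M)z}{z-z^*}=O(\delta)$, and at time $s$
\[
\norm z^2=\ip{Mz}{z}+\ip{(I-M)z}{z^*}+O(\delta)\le\norm z+O(\delta).
\]
This implies $\norm z\le1+O(\delta)$.
\end{proof}

\subparagraph{Proof of Theorem~\ref{thm:general}.}
Let $\mathcal N$ and $\mathcal F$ be the sets of configurations with $\dist(a)<1$ and with $\dist(a)>1+\eta$, respectively. It suffices to find a semialgebraic set that contains $\mathcal F$ and avoids $\mathcal N$, since the image under $D$ of the configurations outside it is then a semialgebraic separator.

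Suppose there is none. Then the sets $\mathcal F\setminus U$, with $U$ semialgebraic and disjoint from $\mathcal N$, have the finite intersection property. Let $\U$ be an ultrafilter on the configurations that contains all of them; in particular $\mathcal F\in\U$. We will find $b\in\mathcal F$ and a semialgebraic $U\in\U$ such that $b\preceq a$ for every $a\in U$. By~\eqref{eq:order}, $U$ avoids $\mathcal N$. So both $U$ and $\mathcal F\setminus U$ belong to $\U$, a contradiction.

The polynomials that vanish on some member of $\U$ form a prime ideal. Let $V$ be its variety and $\mathbb F$ the function field of $V$. Then $V(\reals)\in\U$. Every nonzero $q\in\mathbb F$ is defined and has a constant nonzero sign on some member of $\U$, and it has a limit $\lim q\in[-\infty,\infty]$ along $\U$.

\smallskip
\textbf{Step 1: a system with bounded gradients.} We build a system $\W$ with coefficients in $\mathbb F$, for $j=J,\ldots,1$ in turn. At stage $j$ we hold finitely many affine functions of $x_1,\ldots,x_j$. Initially these are the $N$ barycentric coordinates of $\Delta_a$. The unit gradient of each nonconstant one has a limit. Rotate the first $j$ coordinates, by a fixed real rotation, so that none of these limits has $j$-th coordinate zero. Divide each nonconstant function by its coefficient of $x_j$. The results, together with $x_j$ itself, are the walls of level $j$. Pass their differences to the next stage.

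The gradients of all walls have finite limits, and every facet of $\Delta_a$ lies in the zero set of a wall.

\smallskip
\textbf{Step 2: the constants.} Consider the real vectors $(n_c)$, indexed by the structure constants of $\W$, for which $\sum_cn_c\log|c|$ has a finite limit. They form a vector space on which the limit is a linear functional. Fix numbers $y_c$ such that this limit is always $\sum_cn_cy_c$.

Choose $\beta$ to exceed by at least one the number of walls of $\W$, every $\lim\norm{\nabla\lambda}$ and every $|y_c|$. Then choose $\delta\le1/4$ with $C_2\delta\le\eta$, and let $R=R(\beta,\delta)$.

Let $\W'$ be the system obtained by adding the walls $\lambda\pm3R$ for $\lambda\in\W$, and closing under normalized differences. Every wall of $\W'$ differs from a wall of $\W$ by a constant. So Lemma~\ref{lem:rough} applies to $\W'$ with the same $C_0$.

\smallskip
\textbf{Step 3: monomial coordinates.} Let $\Q\subseteq\mathbb F$ consist of the nonzero elements among the following: the signed volume of $\Delta_a$; the coefficients of its barycentric coordinates; the coefficients and structure constants of $\W'$; and the values of the walls of $\W'$ at its corners. Let $V^\circ\subseteq V$ be a nonempty smooth affine open set on which all of these are regular and invertible. Apply Theorem~\ref{thm:hironaka}. The ultrafilter converges to a point of $\overline V(\reals)$, and we take coordinates $u$ centered there. Near this point, each $q\in\Q$ with a finite limit is an analytic function of $u$.

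We may assume that $\log|\upsilon_c(0)|=y_c$ for all structure constants $c$ of $\W$. Indeed, if $\sum_cn_c\alpha_c=0$, then $\sum_cn_c\log|c|$ tends to $\sum_cn_c\log|\upsilon_c(0)|$, and so this number equals $\sum_cn_cy_c$. By linear algebra there is a vector $\tau$ with $y_c-\log|\upsilon_c(0)|=\ip{\alpha_c}{\tau}$ for all $c$. Now use $e^{-\tau_i}u_i$ in place of $u_i$. This normalization is what allows $\beta$ to be chosen before $\overline V$.

\smallskip
\textbf{Step 4: choosing $b$ and $U$.} Let $\xi>0$ be sufficiently small in terms of $\beta$, $\delta$ and the number of cells of $\W'$. Choose $b\in\mathcal F\cap V^\circ(\reals)$ at which every $q\in\Q$ has its sign along $\U$, and with $u(b)$ sufficiently close to $0$. This is possible because each of these conditions holds on a member of $\U$. Define a path $b(t)$, for $t\in[0,\delta]$, by
\[
u_i(t)=\operatorname{sign}(u_i(b))\,|u_i(b)|^{e^t},
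\]
and let $b'=b(\delta)$. The path stays in $V^\circ(\reals)$, so no $q\in\Q$ changes sign. Its velocity $\partial_tu_i=\Lambda(u_i)$ is $o(1)$ as $u(b)\to0$. Hence for $\W$ we have $\partial_t\nabla\lambda=o(1)$ and
\[
\partial_t\log|c|=\log|u^{\alpha_c}|+o(1)=\log|c|-y_c+o(1).
\]
So $\W$ is a $\beta$-family along the path. We may also assume that $|q(b')-\lim q|<\xi$ whenever $\lim q$ is finite.

Let $U$ be the set of all $a\in V^\circ(\reals)$ such that, for every $q\in\Q$, the numbers $q(a)$ and $q(b')$ have the same sign, and
\[
|q(a)-q(b')|\le\xi\ \text{ if $\lim q$ is finite},\qquad|q(a)|\ge|q(b')|\ \text{ otherwise}.
\]
This set is semialgebraic and belongs to $\U$.

\smallskip
\textbf{Step 5: $b\preceq a$ for all $a\in U$.} Lemma~\ref{lem:rough}, applied to $\W'$, gives $\Phi:\Delta_a\to\Delta_{b'}$. Lemma~\ref{lem:flow}, applied to $\W$, gives $\Psi:\Delta_{b'}\to\Delta_b$. Both preserve the signs of the barycentric coordinates, so they map faces onto corresponding faces.

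Let $x,y\in\Delta_a$ with $\norm{x-y}\le1$. The simplex $\Delta_a$ is a union of cells. Cutting the segment $xy$ at their boundaries and using Lemma~\ref{lem:rough}(ii) gives $\norm{\Phi x-\Phi y}\le2C_0$.

Write $\lambda^a$ and $\lambda^{b'}$ for a wall $\lambda\in\W$ at the two configurations, and suppose $|\lambda^{b'}(\Phi x)|\le R$. Then $|\lambda^{b'}(\Phi y)|\le2R$. Since $\lambda\pm3R\in\W'$, any cell containing $x$ or $y$ lies in the slab $|\lambda|\le3R$, and the corresponding cell does so for every configuration in $U$. So the values of $\lambda$ at the corners of this cell have finite limits. By Lemma~\ref{lem:rough}(i),
\[
|\lambda^{b'}(\Phi x)-\lambda^a(x)|\le\xi,\qquad|\lambda^{b'}(\Phi y)-\lambda^a(y)|\le\xi .
\]
The gradients of $\lambda^a$ and $\lambda^{b'}$ differ by $O(\xi)$. Therefore
\[
|\ip{\nabla\lambda^{b'}}{\Phi x-\Phi y-(x-y)}|=O(\xi)\le\delta .
\]
Lemma~\ref{lem:flow} with $z^*=x-y$ now gives $\norm{\Psi\Phi x-\Psi\Phi y}\le1+\eta$. Thus $b\preceq a$. \qed

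\section{Computing coresets}
\label{sec:coresets}

The algorithm is given in Fig.~\ref{fig:alg}. Step 1 is always feasible with $\alpha=2$: replace each center of a solution by its nearest input, and take the best set obtained in this way.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.9\textwidth}\small
\textit{Input:} $P$, an integer $k$, and a sample size $s$.
\begin{enumerate}
\item Find $A\subseteq P$ with $|A|\le k$, a map $\pi$ from $P$ onto $A$, and numbers $r(p)\ge\dist(p,\pi(p))$ whose sum $Z$ is at most $\alpha\cdot\cost(P,S)$ for all solutions $S$. Here $\alpha=O(1)$. Let $P_a=\pi^{-1}(a)$.
\item If $Z=0$, return $A$ with weights $|P_a|$.
\item Draw $p_1,\ldots,p_s$ independently with probabilities $q(p)=\dfrac{r(p)}{2Z}+\dfrac{1}{2|A|\,|P_{\pi(p)}|}$.
\item Return the sample, with weight $1/(s\,q(p_i))$ on $p_i$.
\end{enumerate}
\end{minipage}}
\caption{Sampling a coreset.}
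\label{fig:alg}
\end{figure}

\begin{lemma}
\label{lem:sample}
Let $\eps\le1/2$. Suppose $C$ is $h$-well-behaved with slack $\eps^2/2$, where $h(s)\le(Gs)^t$ with $G\ge2$ and $t\ge1$. For some $s=O\left(\frac{kt}{\eps^2}\log\frac{ktG}{\eps}\right)$, the algorithm returns an $O(\eps)$-coreset with probability at least $1/2$.
\end{lemma}
\begin{proof}
Assume $Z>0$. For a solution $S$, write $\dist(p,S)=\dist(\pi(p),S)+u_S(p)+e_S(p)$, where
\[
u_S(p)=\min\{\dist(p,S),r(p)/\eps\}-\min\{\dist(\pi(p),S),r(p)/\eps\}.
\]
Both $|u_S(p)|$ and $|e_S(p)|$ are at most $r(p)$. If $e_S(p)\ne0$, then $\dist(\pi(p),S)\ge r(p)/\eps-r(p)$. So always $|e_S(p)|\le2\eps\,\dist(\pi(p),S)$.

Each sample from $P_a$ has weight at most $2k|P_a|/s$. By the Chernoff bound, with probability at least $3/4$ every $P_a$ receives total weight $(1\pm\eps)|P_a|$. In that event, for every $S$, the terms $\dist(\pi(p),S)$ and $e_S(p)$ contribute an error of at most
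\[
O(\eps)\sum_{p\in P}\dist(\pi(p),S)\le O(\eps)(\cost(P,S)+Z).
\]

It remains to treat $u_S$. By symmetrization, the expectation of its largest error over all $S$ is at most
\begin{equation}
\label{eq:sym}
2\,\mathbb E\sup_S\Big|\frac1s\sum_{i=1}^s\sigma_i\frac{u_S(p_i)}{q(p_i)}\Big|,
\end{equation}
where the $\sigma_i$ are independent random signs. Fix the sample. For each $i$ with $r(p_i)>0$, take the balls around $p_i$ and $\pi(p_i)$ with radii $j\eps r(p_i)$, for $j=1,\ldots,\lceil\eps^{-2}\rceil$. They give a partition of $C$ into $h^*\le(4Gs/\eps^2)^t$ classes.

Let $g,g'$ be in one class, let $y\in\{p_i,\pi(p_i)\}$, and suppose $\dist(y,g)\le r(p_i)/\eps$. Then
\[
\dist(y,g')\le(1+\eps^2/2)\big(\dist(y,g)+\eps r(p_i)\big)\le\dist(y,g)+2\eps r(p_i).
\]
So replacing each center of $S$ by a fixed representative of its class changes $u_S(p_i)$ by at most $4\eps r(p_i)$. There are at most $(h^*)^k$ solutions made of representatives, and $r(p)/q(p)\le2Z$. By the maximal inequality for finitely many sums of random signs, \eqref{eq:sym} is
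\[
O\Big(\eps Z+Z\sqrt{k\log(2h^*)/s}\Big)=O(\eps Z).
\]
By Markov's inequality, the error from $u_S$ is $O(\eps Z)$ for all $S$ with probability at least $3/4$. Since $Z\le\alpha\cdot\cost(P,S)$, the lemma follows.
\end{proof}

There are only finitely many pairs of complexes of complexities at most $m$ and $l$. Let $\Gamma$ be the largest complexity of their separators with $\eta=\Theta(\eps^2)$. Combining Theorems~\ref{thm:general} and~\ref{thm:surfaces} with Lemmas~\ref{lem:wb} and~\ref{lem:sample}, and rescaling $\eps$, we obtain our main result.

\begin{theorem}
\label{thm:main}
Let $\dist$ be a bottleneck distance that is a finite pseudometric on a class $X$ of shapes in Euclidean $\reals^d$. For example, $\dist$ may be the Fr\'{e}chet distance on the shapes with domain homeomorphic to a fixed compact polyhedron. Suppose the inputs have complexity at most $m$ and the centers at most $l$, and let $\eps\in(0,1/2]$. With probability at least $1/2$, the algorithm in Fig.~\ref{fig:alg} returns an $\eps$-coreset $P'\subseteq P$ of size
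\[
O\left(\frac{kdl}{\eps^2}\log\frac{kdl\,\Gamma}{\eps}\right),
\]
where $\Gamma<\infty$ depends only on $m$, $l$, $\eps$ and the admissible correspondences. For the Fr\'{e}chet distance on a compact connected surface, the size is $O\left(\frac{kdl}{\eps^2}\log\frac{kdlm}{\eps}\right)$.
\end{theorem}

\subparagraph{Running time.}
The separators enter only through the value of $s$. Given constant-factor overestimates of the distances between the inputs, Step 1 takes polynomial time: run any constant-factor $k$-median algorithm on the shortest-path metric of the estimates.

In full generality the estimates have to be supplied. Take closed connected triangulated $4$-manifolds $Y$ and $Y'$. Let $f$ map $Y$ to $0$ and $Y'$ to $1$, and let $g$ do the opposite. On the disjoint union, $\dist_F(f,g)$ is $0$ if $Y$ and $Y'$ are homeomorphic, and $1$ otherwise. Telling these cases apart is undecidable~\cite{Mar58}.

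\section{Lower bound for surfaces}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
There is a constant $c$ with the following property. For all $k\ge1$, $\eps\le1/8$, $l\ge c$ and $m\ge c/\eps^2$, there is a set $P$ of triangulated disks in $\reals^3$ such that every $\eps$-coreset $P'\subseteq P$ under the Fr\'{e}chet distance has size $\Omega\left(\frac{kl\log m}{\eps^2\log(1/\eps)}\right)$.
\end{theorem}
\begin{proof}
Let $H$ be the largest power of two with $H\le1/(64\eps^2)$. Call the rows of an $H\times H$ Hadamard matrix, and their negatives, \emph{signed rows}. Choose $l'=\Theta(l)$ and $u=\Theta(\log m/\log(1/\eps))$, with $l'$ a small fraction of $l$ and $(2H)^u$ at most a small fraction of $m$.

All our disks are graphs $(x,y,\varphi(x))$ over one long rectangle. Along the $x$-axis we place $l'$ \emph{sections}, each with $(2H)^u$ disjoint \emph{slots} of length $8$. The slots of a section are indexed by the tuples $t=(t_1,\ldots,t_u)$ of signed rows. A bump in a slot is a trapezoid whose flat part has length $6$.

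For each section $j$, each $i\le u$ and each $p\le H$, there is one input. It has a bump of height $-1$ in those slots $t$ of section $j$ for which $t_i(p)=1$, and it is zero elsewhere. We use centers that have a bump of height $+1$ in one slot of each section. If a center uses slot $t$ in section $j$, its distance to this input is $(3+t_i(p))/2$. The vertical matching gives the upper bound, and the middle of the center's bump gives the lower bound. Take $k$ copies of the construction far apart, with one center for each. Then $n=kl'uH$.

Call the $H$ inputs with the same copy, section and $i$ a \emph{block}. Given a coreset, let $z\in\reals^H$ list its weights on a block, each reduced by one. If it omits $o$ inputs of the block, then $\norm z\ge\sqrt o\ge o/\sqrt H$. Some signed row $t_i$ has $\ip{z}{t_i}\ge\norm z$. Choose such a row for every block, and compare the resulting solution with the one that uses the opposite rows. The errors of the coreset on the two solutions differ by $\sum\ip{z}{t_i}\ge(n-|P'|)/\sqrt H$. Each error is at most $2\eps n$ in absolute value. Hence $n-|P'|\le4\eps\sqrt H\,n\le n/2$.
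\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Piecewise linear shapes of bounded complexity in Euclidean space have $k$-median coresets under the Fr\'{e}chet distance, whatever their dimension. For connected surfaces, the size is logarithmic in the input complexity.

Three questions remain. First, is the best $\Gamma$ polynomial for three-dimensional solids, and is it bounded by a computable function in general? Second, does Theorem~\ref{thm:general} hold for other norms? Our proof uses the fact that orthogonal projections do not increase length. Third, Nath~\cite{Nat21} asks about piecewise algebraic curves, which our theorems do not cover. A version of Lemmas~\ref{lem:rough} and~\ref{lem:flow} for curved walls would be a way to treat such shapes in every dimension.

\begin{thebibliography}{99}\small
\bibitem{AB10} H.~Alt and M.~Buchin. Can we compute the similarity between surfaces? \emph{Discrete Comput. Geom.} 43, 2010.
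\bibitem{BPR06} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{BCJ22} V.~Braverman, V.~Cohen-Addad, S.~H.-C.~Jiang, R.~Krauthgamer, C.~Schwiegelshohn, M.~B.~Toftrup and X.~Wu. The power of uniform sampling for coresets. \emph{FOCS}, 2022.
\bibitem{BR22} M.~Buchin and D.~Rohde. Coresets for $(k,\ell)$-median clustering under the Fr\'{e}chet distance. arXiv:2104.09392, 2021.
\bibitem{CDR25} V.~Cohen-Addad, A.~Draganov, M.~Russo, D.~Saulpic and C.~Schwiegelshohn. A tight VC-dimension analysis of clustering coresets with applications. \emph{SODA}, 2025.
\bibitem{CLSS22} V.~Cohen-Addad, K.~G.~Larsen, D.~Saulpic and C.~Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. \emph{STOC}, 2022.
\bibitem{DRS10} J.~De~Loera, J.~Rambau and F.~Santos. \emph{Triangulations}. Springer, 2010.
\bibitem{DHP26} A.~Driemel, J.~H\"ockendorff, I.~Psarros, C.~Sohler and D.~Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.
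\bibitem{ELM26} M.~Ebbens, J.~Lu and A.~Munteanu. Dimension reduction for curves: simplified and generalized. arXiv:2607.03112, 2026.
\bibitem{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. \emph{STOC}, 2011.
\bibitem{God98} M.~Godau. \emph{On the complexity of measuring the similarity between geometric objects in higher dimensions}. PhD thesis, Freie Universit\"at Berlin, 1998.
\bibitem{Hir64} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.} 79, 1964.
\bibitem{HJLW18} L.~Huang, S.~H.-C.~Jiang, J.~Li and X.~Wu. $\eps$-coresets for clustering (with outliers) in doubling metrics. \emph{FOCS}, 2018.
\bibitem{KP79} N.~J.~Kalton and N.~T.~Peck. Twisted sums of sequence spaces and the three space problem. \emph{Trans. Amer. Math. Soc.} 255, 1979.
\bibitem{LS10} M.~Langberg and L.~J.~Schulman. Universal $\eps$-approximators for integrals. \emph{SODA}, 2010.
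\bibitem{Mar58} A.~A.~Markov. The insolubility of the problem of homeomorphy. \emph{Dokl. Akad. Nauk SSSR} 121, 1958.
\bibitem{Moi77} E.~E.~Moise. \emph{Geometric Topology in Dimensions 2 and 3}. Springer, 1977.
\bibitem{Mos85} T.~Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{MRSS26} A.~Munteanu, M.~Russo, D.~Saulpic and C.~Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490, 2026.
\bibitem{Nat21} A.~Nath. Coresets for $k$-median clustering under Fr\'{e}chet and Hausdorff distances. arXiv:2104.12141, 2021.
\bibitem{NX18} A.~Nayyeri and H.~Xu. On the decidability of the Fr\'{e}chet distance between surfaces. \emph{SODA}, 2018.
\bibitem{PT02} J.~Pach and G.~T\'oth. Recognizing string graphs is decidable. \emph{Discrete Comput. Geom.} 28, 2002.
\bibitem{SS04} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Decidability of string graphs. \emph{J. Comput. Syst. Sci.} 68, 2004.
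\bibitem{Val05} G.~Valette. Lipschitz triangulations. \emph{Illinois J. Math.} 49, 2005.
\end{thebibliography}

\section{Appendix}
\subsection{Overlays}
Fix a configuration of two triangulations $K,L$ of a compact connected surface. We regard $|K|$ and $|L|$ as subsets of $\reals^J$. The \emph{width} of a homeomorphism $\phi:|K|\to|L|$ is $\max_x\norm{x-\phi(x)}$.

Let $K',L'$ be subdivisions of $K,L$ into straight triangles. An \textbf{overlay} is a piecewise linear homeomorphism $\phi$ that maps the vertices of $K'$ onto those of $L'$ and is in general position, in the following sense. For each edge $e'$ of $L'$, the \emph{strand} $\phi^{-1}(e')$ either is an edge of $K'$, or, apart from its ends, meets the edges of $K'$ in finitely many transversal \emph{crossings}. Vertices and crossings are called \emph{nodes}. The edges and strands cut the surface into faces, and the overlay is \emph{normal} if no face has only two nodes.

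In a normal overlay, no piece of a strand inside a triangle of $K'$ has both ends on the same closed side, since an innermost such piece would bound a face with two nodes. The same holds with $K'$ and $L'$ exchanged.

A \textbf{placement} assigns points $x_c\in e$ and $y_c\in e'$ to each crossing $c$ of an edge $e$ of $K'$ with the strand of $e'$. On every edge, the points must come in the order of the crossings, with ties allowed. The \emph{width} of the placement is the largest of the distances $\norm{x_c-y_c}$ and $\norm{v-\phi(v)}$, over crossings $c$ and vertices $v$. The next lemma follows the approach of~\cite{NX18}.

\begin{lemma}
\label{lem:realize}
If a normal overlay has a placement of width $\rho$, then $\dist_F\le\rho$.
\end{lemma}
\begin{proof}
Perturb the placement by an arbitrarily small amount, so that its points are distinct and interior to their edges. Redraw each piece of a strand as a straight segment in its triangle of $K'$. Do the same in $L'$ with the images of the edges of $K'$. By normality, these segments are noncrossing chords. Each face is now drawn as a strictly convex polygon in both surfaces, with the same cyclic list of nodes. Triangulate both polygons by the same fan and map corresponding triangles affinely. This gives a homeomorphism, and by convexity its width is attained at a node.
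\end{proof}

\begin{lemma}
\label{lem:few}
Suppose $L'$ has $t$ triangles and some overlay has a placement of width at most $\rho\le2$. Then some normal overlay of $K',L'$ has a placement of width at most $\rho$ in which, for each pair $(e,e')$, the points $x_c$ of its crossings are covered by $O(t)$ intervals of length $8$.
\end{lemma}
\begin{proof}
Among the overlays with a placement of width at most $\rho$, take one with the fewest crossings and, subject to that, with the most strands that are edges of $K'$. It is normal. Otherwise we could push a strand across a face with two nodes, which deletes crossings without reordering the others, or turns the strand into an edge.

Fix an interior edge $e$ of $K'$ and number its crossings in order. Crossing $p$ has two \emph{ports} $(p,+)$ and $(p,-)$, one on each side of $e$. From a port, follow the strand until it ends or returns to $e$ at another port. In the second case we call the path a \emph{return arc}.

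Each part of $e$ between consecutive crossings is mapped by $\phi$ to an arc joining two sides of a triangle of $L'$. In one triangle these arcs form at most three parallel families, and neighbors in a family enclose a quadrilateral. So with at most $6t$ exceptions, consecutive ports on one side of $e$ start return arcs that run along opposite sides of such a quadrilateral. These arcs then end at consecutive ports on one side. The exceptions divide the ports into at most $6t+2$ \emph{blocks}. On a block with more than one port, the return map has the form $p\mapsto\tau-p$ or $p\mapsto p+\tau$.

\smallskip
\textbf{No spirals.} We claim that a block with return map $p\mapsto p+\tau$ has at most $|\tau|$ ports. We have $\tau\ne0$ because strands are not closed curves. By symmetry, suppose that $\tau>0$ and that the block contains $(i,+),\ldots,(i+\tau,+)$. Its arcs return on the side $-$, since otherwise the arc from $(i+\tau,+)$ would end at both $i$ and $i+2\tau$.

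For $p=i,\ldots,i+\tau-1$, delete the arc from $(p,+)$ to $(p+\tau,-)$, and join $(p,-)$ directly to $(p+\tau,+)$ in a thin neighborhood of $e$. The $\tau$ new segments are disjoint. We obtain a new embedding of the graph of $L'$ that is unchanged near the vertices and the boundary. The deleted arcs lie in a strip that joins the two sides of $e$ without reversing their order, so the loops we cut out preserve orientation. Hence the old and new graphs have regular neighborhoods that are homeomorphic by a map matching the graphs.

The complement of the new neighborhood therefore has $t$ boundary circles and Euler characteristic $t$. Each of its components has a boundary circle, so it consists of $t$ disks. Thus the new embedding comes from an overlay. Give the crossing on the segment from $(p,-)$ the old placement of crossing $p$. This is a placement of width at most $\rho$ with fewer crossings, a contradiction.

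\smallskip
\textbf{Counting intervals.} Fix $e'$, let $u$ be a unit vector along $e$, and put $H(c)=\ip{u}{x_c}$. Orient $e'$ so that $\ip{u}{\cdot}$ is nondecreasing on it. Since $\norm{x_c-y_c}\le2$, if $c$ precedes $c'$ on the strand then $H(c')\ge H(c)-4$.

A greedy cover by $q$ intervals of length $8$ gives crossings $c_1,\ldots,c_q$ of the pair $(e,e')$ with $H(c_{i+1})>H(c_i)+8$. They occur in this order on the strand. For $i<q$, the return arc that leaves $c_i$ in the forward direction has both ends at heights in $[H(c_i)-4,H(c_{i+1})+4]$. For odd $i$ these ranges are disjoint, so the arcs span disjoint intervals of crossing numbers on $e$.

No two of these arcs start in the same block. Under $p\mapsto\tau-p$ their intervals would share a midpoint, and under $p\mapsto p+\tau$ the block would have more than $|\tau|$ ports. Hence $\lfloor q/2\rfloor\le6t+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:surfaces}}
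Here ``polynomial'' means $(N/\eta)^{O(1)}$. Let $1/\delta$ be a sufficiently large polynomial integer. Suppose that $\dist_F(a)<1$, and take a homeomorphism $\phi$ of width less than $1$. We will turn it into a placement supported on polynomially many points that are defined from the configuration alone.

\smallskip
\textbf{Step 1: the vertices.} Let $v$ be a vertex of one surface, and $\sigma$ a triangle or boundary edge of the other. In the affine hull of $\sigma$, take the grid of side $\delta/4$ centered at the projection of $v$, with axes obtained by orthonormalizing edges of $\sigma$. For each grid point within distance $3$ of the center, let $z$ be the nearest point of $\sigma$. Declare the points
\[
(1-\theta)z+\theta o_i\quad(i=1,\ldots,N),\qquad\theta=\frac{\delta}{2+2\operatorname{diam}\sigma},
\]
to be \emph{candidates}, where the $o_i$ are distinct interior points of $\sigma$ with fixed barycentric coordinates. Every point of $\sigma$ within distance $2$ of $v$ has $N$ distinct candidates within distance $\delta$, all interior to $\sigma$.

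After a small perturbation of $\phi$, each vertex is matched to an interior point of a triangle or of a boundary edge. We move these at most $N$ points to distinct candidates by homeomorphisms of $|K|$ and $|L|$ that fix the vertices. On a boundary edge, assign distinct candidates within distance $\delta$ and sort the assignment, which keeps all moves within $\delta$. Then interpolate, and extend over a thin collar. In the triangles, move the points one at a time inside small disks that avoid the other points. The width becomes at most $1+O(N\delta)$.

Subdivide $K$ and $L$ into $K'$ and $L'$ using exactly these new points. Approximate $\phi$ by a piecewise linear homeomorphism in general position with the same values at the vertices~\cite{Moi77}. It is an overlay, and its own crossing points form a placement of width $1+O(N\delta)\le2$. Apply Lemma~\ref{lem:few}.

\smallskip
\textbf{Step 2: the crossings.} A \emph{stick} is a segment joining two candidates or vertices in a common triangle. All edges of $K'$ and $L'$ are sticks. Let $Y$ consist of the ends of all sticks, and the ends of the segments
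\[
\{x\in e:\operatorname{dist}(x,e')\le j\delta\},\qquad j=0,\ldots,3/\delta,
\]
for all sticks $e$ of $K$ and $e'$ of $L$.

Group the crossings into \emph{atoms}, one for each interval in Lemma~\ref{lem:few}. There are at most $B=N^{O(1)}$ atoms. Let $R$ be a large constant multiple of $B/\delta$. We maintain a partition of the atoms into \emph{bunches}, initially singletons. A bunch is \emph{free} if all its points $x_c,y_c$ are farther than $R$ from $Y$. We will only translate the points of a bunch along their edges, all points on one edge by the same vector. We will only merge bunches that have coincident points on a common edge. While the width is at most $3$, each bunch therefore has diameter $O(B)$.

Consider a crossing of $(e,e')$ in a free bunch. The segment $\{x\in e:\operatorname{dist}(x,e')\le3\}$ extends for length $R$ on both sides of $x_c$. So the angle $\vartheta$ between $e$ and $e'$ satisfies $\sin\vartheta\le3/R$. Any two edges of the bunch are linked by at most $B$ such pairs, so we can choose unit directions $u_e$ along its edges that are pairwise close.

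Move the bunch's points on each edge $e$ by $s u_e$, with $s$ increasing from $0$. Stop when the bunch ceases to be free, or when one of its points meets a point of another bunch on the same edge. In the second case, merge the two bunches. The order on each edge is preserved, and the number of free bunches decreases.

During the move $x_c$ avoids $Y$. So $\operatorname{dist}(x_c,e')$ stays at most $3$ and changes by at most $\delta$. This is also the distance to the line through $e'$, because the ends of $e'$ are in $Y$. In particular $s\sin\vartheta\le6$. The component of $x_c-y_c$ along $e'$ changes by
\[
s(1-\cos\vartheta)\le s\sin^2\vartheta\le18/R\le\delta .
\]
Each move thus adds at most $2\delta$ to the width. After at most $B$ moves no bunch is free, and the width has grown by at most $2B\delta\le1$. Every point of the placement is now within $R+O(B)\le2R$ of $Y$.

For each stick and each $y\in Y$, \emph{mark} the points of the stick at distance $0,\delta,2\delta,\ldots$, up to $2R$, from its point nearest to $y$. Round every $x_c$ and $y_c$ to the nearest mark on its edge, breaking ties in a fixed direction. This is monotone and moves each point by at most $\delta$. The final width is $1+O((N+B)\delta)\le1+\eta$.

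\smallskip
\textbf{Step 3: the polynomials.} Call a configuration \emph{certified} if there are subdivisions whose new vertices are candidates, a normal overlay of them, and a placement on marks of width at most $1+\eta$. We have shown that $\dist_F(a)<1$ implies that $a$ is certified. By Lemma~\ref{lem:realize}, being certified implies $\dist_F(a)\le1+\eta$.

Label each candidate, stick and mark by the data used to construct it. There are polynomially many labels, and they do not depend on $a$. Ask the following questions:
\begin{itemize}
\item which labels define an object;
\item how each triple of candidates or vertices in a triangle is oriented, allowing for collinearity;
\item how each pair of marks on a stick is ordered, allowing for equality;
\item which pairs of vertices, candidates and marks are within distance $1+\eta$.
\end{itemize}
The orientations determine which labeled complexes are subdivisions~\cite{DRS10}. Their normal overlays, and the orders of the crossings, depend only on the abstract complexes. The last two kinds of question determine which assignments of marks are placements of width at most $1+\eta$. So the answers determine whether $a$ is certified.

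Each question involves $O(1)$ vertices and $O(1)$ numerical parameters, and is invariant under isometries. By realizing these vertices in $\reals^{O(1)}$, we can write it as a first-order formula of bounded length in their squared distances. By quantifier elimination, its answer is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in $D(a)$. The union of the sign patterns of the certified configurations is the required separator. \qed

\end{document}
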